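# Differential Privacy Dynamics of Noisy Gradient Descent via a Noise Reserve

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does the privacy loss of noisy gradient descent stop growing when only the last iterate is released? How much machinery is needed to prove it? We give an elementary proof of the converging Rényi privacy bound of Chourasia, Ye and Shokri for smooth, strongly convex losses. The proof goes backwards through the iterations and keeps count of the noise variance that has not yet been used. It needs only the Hölder and Cauchy–Schwarz inequalities and one Gaussian integral, and it also gives the exact worst-case constant. Together with a classical inequality, which we prove as well, the same count recovers their general bound under a log-Sobolev inequality, with identical constants and no Fokker–Planck equation.

## 1 Introduction

Every step of noisy gradient descent (noisy GD) reads the training data, so the privacy bound given by composition [2] grows linearly with the number of steps $K$. Hiding the intermediate iterates can improve privacy [3]. Chourasia, Ye and Shokri [1] proved that for smooth, $\lambda$-strongly convex losses it makes the privacy loss **converge**. Their main result [1, Corollary 1] is that the last iterate satisfies $(\alpha,\varepsilon)$-Rényi differential privacy with

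$$\varepsilon=\frac{\alpha S_g^2}{\lambda\sigma^2n^2}\left(1-e^{-\lambda\eta K/2}\right). \tag{1}$$

Here $n$ is the dataset size, $S_g$ the gradient sensitivity, $\eta$ the step size, and $2\eta\sigma^2$ the noise variance per step.

Their proof embeds the iterates in diffusions and solves a partial differential inequality for the Rényi divergence under a log-Sobolev inequality (LSI). Ye and Shokri [4] simplify it by splitting each update in two, but keep these tools. Altschuler and Talwar [5] and Chien and Li [6] obtain converging bounds from the shifted divergences of [3]. The simplest earlier proof that we know is the shifted interpolation of Bok, Su and Altschuler [7]. It builds a third process that moves from one run to the other. It then bounds the distance from this process to the first run by a coupling, compares it with the second run by a composition theorem, and optimizes the interpolation weights.

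We prove (1) without an auxiliary process, a coupling or a composition theorem. We move a test function backwards through the two runs and track a **noise reserve**. A noise step adds its variance to the reserve. A gradient step spends any amount $u$ of the reserve, at the price of a Gaussian mechanism of variance $u$, and divides the remainder by $(1-\eta\lambda)^2$. Each rule has a one-line proof. Since unspent noise grows geometrically, we obtain the following (simplified theorem): *the step taken $j$ iterations before the last one can be charged at most $2(1-\eta\lambda)^j$ times its cost under composition.* Summing the charges gives (1). For **tightness**, rescaling them gives the exact worst-case Rényi bound, first found in [7].

The bound (1) is deduced in [1] from a theorem that assumes an LSI in place of convexity [1, Theorem 2]. The shift-based arguments above do not cover this theorem. We prove it from the same two rules and an inequality of Bobkov, Gentil and Ledoux [11], without differentiating a density or a divergence.

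The contribution is the proof. The bounds are known, and several ingredients are borrowed. Our two-point inequality has the form of Wang's Harnack inequality [8], whose duality with Rényi bounds is developed by Altschuler and Chewi [9]. Our noise rule is a test-function counterpart of the shift-reduction lemma of [3]. Dividing noise between two purposes appears in [4, 5, 6]. In particular, the bound of [6] contains a weighted sum of leftover variances, which is spent once, against a Wasserstein distance at a burn-in time. We let every step spend more than its own noise, which removes both the distance and the burn-in time. Harnack inequalities and infimal convolutions already appear together in [11], and hypercontractivity of Hopf–Lax semigroups is used for convergence analysis in [12].

## 2 Preliminaries on differential privacy

Two datasets of $n$ records are *neighboring* if one is obtained from the other by replacing a record. All test functions below are bounded Borel functions on $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm.

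**Definition 2.1 ([2] Rényi differential privacy).** Let $\alpha>1$, and let $X,X'$ have laws $\nu,\nu'$. Set

$$R_\alpha(X\|X')=\frac1{\alpha-1}\log\int\Big(\frac{d\nu}{d\nu'}\Big)^{\alpha}d\nu'$$

if $\nu\ll\nu'$, and $R_\alpha(X\|X')=\infty$ otherwise. An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP if $R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\varepsilon$ for all neighboring $D,D'$.

For $\xi\sim\mathcal N(0,vI_d)$, completing a square gives [2, Proposition 7]

$$R_\alpha(z+\xi\,\|\,y+\xi)=\frac{\alpha|z-y|^2}{2v}. \tag{2}$$

**Definition 2.2 (Exponential mean).** For a bounded real random variable $Y$ and $a>0$, let $\langle Y\rangle_a=\frac1a\log\mathbb E\,e^{aY}$.

This mean is monotone in $Y$ and commutes with adding a constant. It is continuous in $a$, and nondecreasing in $a$ by Hölder's inequality. The following standard duality expresses privacy through it.

**Lemma 1 ([9, 10] Rényi divergence in terms of test functions).** *Let $\alpha>1$ and $0\le\rho<\infty$. Then $R_\alpha(X\|X')\le\alpha\rho$ if and only if*

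$$\langle g(X)\rangle_{\alpha-1}\le\langle g(X')\rangle_\alpha+\rho\qquad\text{for every test function }g.$$

All proofs, including those of the known lemmas, are in the Appendix.

## 3 Privacy analysis of noisy gradient descent

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. For a differentiable loss $\ell$ and a dataset $D=(\mathbf x_1,\dots,\mathbf x_n)$, let $\mathcal L_D(\theta)=\frac1n\sum_i\ell(\theta;\mathbf x_i)$. The loss has *total gradient sensitivity* $S_g$ if $|\nabla\mathcal L_D-\nabla\mathcal L_{D'}|\le S_g/n$ on $\mathcal C$ for all neighboring $D,D'$.

> **Algorithm 1 (Noisy GD).** Draw $\theta_0\in\mathcal C$ from a law that does not depend on the data. For $k=0,\dots,K-1$, draw a fresh $\xi_k\sim\mathcal N(0,2\eta\sigma^2I_d)$ and set
> $$\theta_{k+1}=\Pi\big(\theta_k-\eta\nabla\mathcal L_D(\theta_k)+\xi_k\big).$$
> Release $\theta_K$.

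This allows the projected Gaussian initialization required in [1], as well as any other data-independent one. We fix neighboring $D,D'$ and mark the run on $D'$ with primes.

### 3.1 Noise reserve for noisy GD

By Lemma 1, two runs started at the same point are hard to distinguish when two functions of that point satisfy a pointwise inequality. We strengthen the inequality so that it also compares different starting points.

**Definition 3.1 (Noise reserve).** For test functions $F,G$ and $w>0$, we write $F\preceq_w G$, and say that $G$ dominates $F$ *with reserve $w$*, if

$$F(x)\le G(y)+\frac{|x-y|^2}{2w}\qquad\text{for all }x,y\in\mathbb R^d.$$

For $w=0$, the notation means $F\le G$ pointwise.

By (2), the last term is the price of hiding the displacement $x-y$ with Gaussian noise of variance $w$.

For $\xi\sim\mathcal N(0,vI_d)$ with $v>0$, define $P_aF(x)=\langle F(x+\xi)\rangle_a$. By Fubini's theorem,

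$$\langle F(Y+\xi)\rangle_a=\langle P_aF(Y)\rangle_a\qquad\text{whenever $Y$ is independent of }\xi. \tag{3}$$

The next two lemmas describe the two halves of an update.

**Lemma 2 (Noise adds to the reserve).** *Let $\alpha>1$ and $w\ge0$. If $F\preceq_wG$, then $P_{\alpha-1}F\preceq_{w+v}P_\alpha G$.*

**Lemma 3 (A gradient step spends the reserve).** *Let $\kappa>0$ and $\Delta\ge0$, and let the Borel maps $T,T':\mathbb R^d\to\mathbb R^d$ satisfy*

$$|T(x)-T'(y)|\le\kappa|x-y|+\Delta\qquad\text{for all }x,y. \tag{4}$$

*If $F\preceq_{\kappa^2w+u}G$ with $w\ge0$ and $u>0$, then $F\circ T\preceq_wG\circ T'+\frac{\Delta^2}{2u}$.*

### 3.2 Privacy guarantee for noisy GD

We apply the two lemmas in turn, from the last iteration back to the first, with

$$v=2\eta\sigma^2,\qquad T(x)=\Pi x-\eta\nabla\mathcal L_D(\Pi x),\qquad T'(x)=\Pi x-\eta\nabla\mathcal L_{D'}(\Pi x).$$

The step taken $j$ iterations before the last one spends $u_j$. The only constraint is that the reserve never becomes negative.

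**Theorem 1 (RDP with reallocated noise).** *Suppose that $T,T'$ satisfy (4). Let $u_0,\dots,u_{K-1}>0$ satisfy*

$$\sum_{j=0}^{m-1}\kappa^{2j}u_j\le v\sum_{j=0}^{m-1}\kappa^{2j}\qquad\text{for }m=1,\dots,K. \tag{5}$$

*Then for every $\alpha>1$,*

$$R_\alpha(\theta_K\|\theta_K')\le\sum_{j=0}^{K-1}\frac{\alpha\Delta^2}{2u_j}.$$

The choice $u_j=v$ gives the usual composition bound. For smooth, strongly convex losses, (4) holds with $\kappa=1-\eta\lambda<1$ and $\Delta=\eta S_g/n$. We may then take $u_j=v\kappa^{-j}/(1+\kappa)$, for which (5) reads $1-\kappa^m\le1-\kappa^{2m}$. This gives the main result of [1].

**Corollary 1 (Privacy guarantee for noisy GD; [1, Corollary 1]).** *Let $\ell$ be $\lambda$-strongly convex and $\beta$-smooth on $\mathcal C$, where $0<\lambda\le\beta$, with total gradient sensitivity $S_g$. Let $0<\eta<1/\beta$ and $\kappa=1-\eta\lambda$. Then for every $\alpha>1$ and every $K$, Algorithm 1 is $(\alpha,\varepsilon)$-RDP with*

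$$\varepsilon=\frac{\alpha S_g^2}{4\lambda\sigma^2n^2}(1+\kappa)(1-\kappa^K)\;\le\;\frac{\alpha S_g^2}{\lambda\sigma^2n^2}\left(1-e^{-\lambda\eta K/2}\right).$$

The proof of Corollary 1 uses nothing from the next subsection.

### 3.3 Privacy dynamics under isoperimetry

Without convexity, the reserve need not grow as it moves backwards. Under an LSI it can instead be used to reduce the privacy loss already incurred.

**Definition 3.2 ([13] Log-Sobolev inequality).** A random vector $X$ is $c$-LSI, where $c>0$, if every bounded $C^1$ function $f$ with bounded gradient satisfies

$$\operatorname{Ent}\big(f(X)^2\big)\le\frac2c\,\mathbb E|\nabla f(X)|^2,\qquad\text{where }\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY.$$

The definition in [1] requires this for a larger class of functions, so it implies ours.

**Lemma 4 ([11] LSI in terms of the reserve).** *If $X$ is $c$-LSI and $F\preceq_wG$ with $w>0$, then $\langle F(X)\rangle_{b+cw}\le\langle G(X)\rangle_b$ for every $b>0$.*

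Write $\rho(X\|X')=\sup_{\alpha>1}R_\alpha(X\|X')/\alpha$, as in zero-concentrated privacy [14]. Spending half of the fresh noise in Lemma 3 and half in Lemma 4 gives a scalar recursion for $\rho$. A recursion of similar shape is derived from the Fokker–Planck equation in [4].

**Lemma 5 (Privacy loss in one step under $c$-LSI).** *Let $X'$ be $c$-LSI. Suppose that $|Y-X|\le\Delta/2$ and $|Y'-X'|\le\Delta/2$ almost surely, and that $\xi\sim\mathcal N(0,vI_d)$ is independent of $Y$ and $Y'$. Then*

$$\rho(Y+\xi\,\|\,Y'+\xi)\le\frac{\rho(X\|X')}{1+cv/2}+\frac{\Delta^2}{v}.$$

The general theorem of [1] is stated in terms of the following interpolation of the two runs.

**Definition 3.3 ([1] Tracing diffusions).** Let $U_1=\frac12(\nabla\mathcal L_D+\nabla\mathcal L_{D'})$ and $U_2=\frac12(\nabla\mathcal L_D-\nabla\mathcal L_{D'})$. Let $Z\sim\mathcal N(0,I_d)$ be independent of both runs. For $0\le k<K$ and $0\le s\le\eta$, set

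$$\begin{aligned}\Theta_{k,s}&=\theta_k-\eta U_1(\theta_k)-sU_2(\theta_k)+\sqrt{2s}\,\sigma Z,\\ \Theta'_{k,s}&=\theta'_k-\eta U_1(\theta'_k)+sU_2(\theta'_k)+\sqrt{2s}\,\sigma Z.\end{aligned}$$

For $0<s<\eta$, these have the laws of the processes of [1] at time $\eta k+s$.

**Theorem 2 (RDP under $c$-LSI; [1, Theorem 2]).** *Let $\ell$ have total gradient sensitivity $S_g$. Suppose that $\Theta'_{k,s}$ is $c$-LSI for all neighboring $D,D'$, all $k<K$ and all $0<s<\eta$. Then for every $\alpha>1$, Algorithm 1 is $(\alpha,\varepsilon)$-RDP with*

$$\varepsilon=\frac{\alpha S_g^2}{2c\sigma^4n^2}\left(1-e^{-\sigma^2c\eta K}\right).$$

## 4 Tightness analysis: the exact worst-case privacy loss

The amounts $u_j$ in Corollary 1 do not depend on $K$, so some reserve is left at the end. Multiplying each of them by $1+\kappa^K$ uses it up. This gives the Rényi form of the optimal bound of Bok, Su and Altschuler.

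**Corollary 2 ([7] Exact RDP of noisy GD).** *Under the assumptions of Corollary 1,*

$$R_\alpha(\theta_K\|\theta'_K)\le\frac{\alpha S_g^2}{4\lambda\sigma^2n^2}\cdot\frac{(1+\kappa)(1-\kappa^K)}{1+\kappa^K}.$$

*Equality holds for a quadratic loss on $\mathbb R^d$, with $\theta_0=0$ and suitable $D,D'$.*

## 5 Conclusions

The convergence of the privacy loss of noisy GD follows from two rules for unused noise and a geometric series. These rules give the exact worst-case Rényi bound. Combined with the Bobkov–Gentil–Ledoux inequality, they also give the general bound under an LSI.

**Future work.** Shifted interpolation [7] also yields the stronger guarantee of Gaussian differential privacy, and it handles random mini-batches. We prove neither here. It would be useful to know whether the reserve gives equally short proofs of them.

# Appendix

## A Proofs for Section 2: Preliminaries

**Proof of Lemma 1.** Suppose that $R_\alpha(X\|X')\le\alpha\rho$, and let $L=d\nu/d\nu'$. Hölder's inequality gives

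$$\int e^{(\alpha-1)g}L\,d\nu'\le\Big(\int e^{\alpha g}d\nu'\Big)^{\frac{\alpha-1}\alpha}\Big(\int L^\alpha d\nu'\Big)^{\frac1\alpha}.$$

Take logarithms and divide by $\alpha-1$.

Conversely, assume the inequality for all $g$. If $\nu'(A)=0$, taking $g=m\mathbf 1_A$ with $m\to\infty$ shows that $\nu(A)=0$. Hence $L$ exists. For $m>0$, let $L_m=\min(L,m)$ and $J=\int L_m^\alpha\,d\nu'$, so that $0<J\le\int L_m^{\alpha-1}d\nu<\infty$. Taking $g=\log(L_m+\gamma)$ with $\gamma\downarrow0$ gives

$$\frac{\log J}{\alpha-1}\le\frac{\log J}\alpha+\rho,\qquad\text{that is,}\qquad\frac{\log J}{\alpha-1}\le\alpha\rho.$$

Let $m\to\infty$ and use monotone convergence. ∎

## B Proofs for Section 3: Privacy analysis of noisy gradient descent

### B.1 Proofs for Section 3.1: Noise reserve for noisy GD

**Proof of Lemma 2.** Given $x,y$, let $z=(vx+wy)/(w+v)$. Then

$$P_{\alpha-1}F(x)\le P_{\alpha-1}G(z)+\frac{w|x-y|^2}{2(w+v)^2}\le P_\alpha G(y)+\frac{(w+v)|x-y|^2}{2(w+v)^2}.$$

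The first inequality is the hypothesis at the points $x+\xi$ and $z+\xi$. The second is Lemma 1 together with (2). ∎

**Proof of Lemma 3.** Let $r=|x-y|$. By the hypothesis, (4) and Cauchy–Schwarz,

$$F(T(x))-G(T'(y))\le\frac{(\kappa r+\Delta)^2}{2(\kappa^2w+u)}\le\frac{r^2}{2w}+\frac{\Delta^2}{2u}.$$

If $w=0$, only $r=0$ is needed, and the middle term then equals $\Delta^2/(2u)$. ∎

### B.2 Proofs for Section 3.2: Privacy guarantee for noisy GD

**Proof of Theorem 1.** Fix a test function $g$, and define

$$F_0=G_0=g\circ\Pi,\qquad F_{m+1}=(P_{\alpha-1}F_m)\circ T,\qquad G_{m+1}=(P_\alpha G_m)\circ T'.$$

For $0\le m\le K$, let

$$w_m=\kappa^{-2m}\sum_{j<m}\kappa^{2j}(v-u_j),\qquad\rho_m=\sum_{j<m}\frac{\Delta^2}{2u_j}.$$

Then $w_m\ge0$ by (5), and $w_m+v=\kappa^2w_{m+1}+u_m$ for $m<K$. Starting from $F_0\preceq_0G_0$, Lemmas 2 and 3 give by induction

$$F_m\preceq_{w_m}G_m+\rho_m\qquad(0\le m\le K).$$

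Taking $m=K$ and $x=y$, we get $F_K\le G_K+\rho_K$ pointwise.

The iterates are $\theta_k=\Pi X_k$, where $X_0=\theta_0$ and $X_{k+1}=T(X_k)+\xi_k$, and likewise on $D'$. Both runs start from the same law. Applying (3) $K$ times to each run gives

$$\langle g(\theta_K)\rangle_{\alpha-1}=\langle F_K(\theta_0)\rangle_{\alpha-1}\le\langle G_K(\theta_0)\rangle_\alpha+\rho_K=\langle g(\theta'_K)\rangle_\alpha+\rho_K.$$

Lemma 1 finishes the proof. ∎

**Proof of Corollary 1.** We first recall why $\theta\mapsto\theta-\eta\nabla\mathcal L_D(\theta)$ is $\kappa$-Lipschitz on $\mathcal C$. We may assume that $\mathcal C$ has nonempty interior by working in its affine hull, since $\Pi$ discards the components of the gradient and the noise orthogonal to that hull. For a $C^2$ loss, the Jacobian $I-\eta\nabla^2\mathcal L_D$ is symmetric with eigenvalues in $[0,\kappa]$. The general case follows by mollifying in the interior and by continuity at the boundary.

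Since $\Pi$ is $1$-Lipschitz, (4) holds with $\Delta=\eta S_g/n$. Take $u_j=v\kappa^{-j}/(1+\kappa)$. After multiplication by $(1-\kappa^2)/v$, condition (5) becomes $1-\kappa^m\le1-\kappa^{2m}$, which holds. Theorem 1 gives

$$R_\alpha(\theta_K\|\theta'_K)\le\frac{\alpha\Delta^2(1+\kappa)}{2v}\sum_{j<K}\kappa^j=\frac{\alpha S_g^2}{4\lambda\sigma^2n^2}(1+\kappa)(1-\kappa^K).$$

To compare this with (1), put $t=\eta\lambda$ and $q=e^{-t/2}$. Then $\kappa\le q$ and $1-\kappa^2\le2t-t^2/2\le4(1-q)$. Therefore

$$(1+\kappa)(1-\kappa^K)=(1-\kappa^2)\sum_{j<K}\kappa^j\le4(1-q)\sum_{j<K}q^j=4(1-q^K).\qquad∎$$

### B.3 Proofs for Section 3.3: Privacy dynamics under isoperimetry

**Proof of Lemma 4.** This is the argument of [11], with a mollification so that $X$ need not have a density. For $t>0$, let

$$Q(t,x)=\inf_y\Big\{G(y)+\frac{|x-y|^2}{2t}\Big\}.$$

The function $Q$ is bounded and upper semicontinuous, and $F\le Q(w,\cdot)$. By Cauchy–Schwarz,

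$$Q(t+h,x+z)\le Q(t,x)+\frac{|z|^2}{2h}\qquad(h>0,\ z\in\mathbb R^d). \tag{6}$$

Fix $0<\gamma<w/3$. Let $(\tau,\zeta)$ have a smooth density supported in $[1,2]\times\{|\zeta|\le1\}$, and put $f(t,x)=\mathbb E\,Q(t+\gamma\tau,x+\gamma\zeta)$ for $t\ge0$. Then $f$ is smooth and bounded, has bounded derivatives, and also satisfies (6). Taking $z=h\nabla f(t,x)$ and $h\downarrow0$ gives $\partial_tf\le-\frac12|\nabla f|^2$.

Write $a=b+ct$, and evaluate $f$ and its derivatives at $(t,X)$. Then

$$\frac d{dt}\langle f\rangle_a=\frac{\frac c{a^2}\operatorname{Ent}(e^{af})+\mathbb E[e^{af}\partial_tf]}{\mathbb E\,e^{af}}\le0,$$

because the LSI for $e^{af/2}$ states that $\frac c{a^2}\operatorname{Ent}(e^{af})\le\frac12\mathbb E[e^{af}|\nabla f|^2]$.

The definition of $Q$ gives $f(0,\cdot)\le G+\gamma/2$. Inequality (6) with $h=(3-\tau)\gamma$ and $z=-\gamma\zeta$ gives $F\le Q(w,\cdot)\le f(w-3\gamma,\cdot)+\gamma/2$. Hence

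$$\langle F(X)\rangle_{b+c(w-3\gamma)}\le\langle G(X)\rangle_b+\gamma.$$

Let $\gamma\downarrow0$. ∎

**Proof of Lemma 5.** We may assume that $\rho=\rho(X\|X')$ is finite. For $0<a<b$ and any test function $F$, Lemma 1 at order $b/(b-a)$, applied to $(b-a)F$, gives

$$\langle F(X)\rangle_a\le\langle F(X')\rangle_b+\frac\rho{b-a}. \tag{7}$$

Fix $\alpha>1$ and a test function $g$, and put

$$F(x)=\sup_{|z|\le\Delta/2}P_{\alpha-1}g(x+z),\qquad G(y)=\inf_{|z'|\le\Delta/2}P_\alpha g(y+z').$$

Both are bounded and semicontinuous, since $P_ag$ is bounded and continuous. Lemma 2 gives $P_{\alpha-1}g\preceq_vP_\alpha g$. Apply Lemma 3 to the translations by $z$ and $z'$, with $\kappa=1$ and $w=u=v/2$. Taking the supremum over $z$ and the infimum over $z'$ gives $F\preceq_{v/2}G+\Delta^2/v$. Therefore

$$\begin{aligned}
\langle g(Y+\xi)\rangle_{\alpha-1}&\le\langle F(X)\rangle_{\alpha-1}&&\text{by (3) and the definition of }F\\
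&\le\langle F(X')\rangle_{\alpha+cv/2}+\frac\rho{1+cv/2}&&\text{by (7)}\\
&\le\langle G(X')\rangle_\alpha+\frac{\Delta^2}v+\frac\rho{1+cv/2}&&\text{by Lemma 4}\\
&\le\langle g(Y'+\xi)\rangle_\alpha+\frac{\Delta^2}v+\frac\rho{1+cv/2}&&\text{by (3) and the definition of }G.
\end{aligned}$$

Lemma 1 finishes the proof. ∎

**Proof of Theorem 2.** By bounded convergence as $s\downarrow0$, the vector $\Theta'_{k,0}$ is also $c$-LSI. Fix an integer $N\ge1$ and let $h=\eta/N$. For $s=0,h,\dots,\eta-h$, apply Lemma 5 with

$$X=\Theta_{k,s},\qquad Y=X-hU_2(\theta_k),\qquad X'=\Theta'_{k,s},\qquad Y'=X'+hU_2(\theta'_k),$$

and with $v=2\sigma^2h$ and $\Delta=hS_g/n$. The vectors $Y+\xi$ and $Y'+\xi$ have the laws of $\Theta_{k,s+h}$ and $\Theta'_{k,s+h}$, so

$$\rho(\Theta_{k,s+h}\|\Theta'_{k,s+h})\le\frac{\rho(\Theta_{k,s}\|\Theta'_{k,s})}{1+c\sigma^2h}+\frac{hS_g^2}{2\sigma^2n^2}.$$

In both runs, the law at $(k+1,0)$ is the image of the law at $(k,\eta)$ under the same map $x\mapsto\Pi x-\eta U_1(\Pi x)$. The output law is the image of the law at $(K-1,\eta)$ under $\Pi$. By Lemma 1, applying a common map does not increase $\rho$. Since $\rho(\Theta_{0,0}\|\Theta'_{0,0})=0$, iterating the recursion $NK$ times gives

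$$\rho(\theta_K\|\theta'_K)\le\frac{S_g^2(1+c\sigma^2h)}{2c\sigma^4n^2}\Big(1-(1+c\sigma^2h)^{-NK}\Big).$$

Let $N\to\infty$. ∎

## C Proofs for Section 4: Tightness analysis

**Proof of Corollary 2.** Repeat the proof of Corollary 1 with $u_j=(1+\kappa^K)v\kappa^{-j}/(1+\kappa)$. Condition (5) becomes $(1+\kappa^K)(1-\kappa^m)\le1-\kappa^{2m}$. This is equivalent to $\kappa^K\le\kappa^m$, which holds for $m\le K$. Every term of the sum in Theorem 1 is divided by $1+\kappa^K$, which proves the bound.

For equality, we use the quadratic example of [1, Theorem 3], rescaled. Let $\ell(\theta;\mathbf x)=\frac\lambda2|\theta-\mathbf x|^2$ with $|\mathbf x|\le S_g/(2\lambda)$, and let the two differing records be antipodal points of this ball. With $\mathcal C=\mathbb R^d$ and $\theta_0=0$, both outputs are Gaussian with covariance $v\frac{1-\kappa^{2K}}{1-\kappa^2}I_d$. Their means are at distance $\Delta\frac{1-\kappa^K}{1-\kappa}$, where $v=2\eta\sigma^2$ and $\Delta=\eta S_g/n$. Formula (2) gives the stated value. ∎
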